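\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\overline{\mathcal{K}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\model}{\varphi}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{Auditing Fairness by Betting on Every Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A betting audit of group fairness compares the $t$-th record of one group with the $t$-th record of the other. This pairing is arbitrary. We ask how much evidence it wastes, and whether averaging the wealth over all pairings recovers the loss. The average is a permanent. Using van der Waerden's inequality, we show that at its best stake it dominates the two-sample nonparametric likelihood ratio, up to an explicit discount that can apply only when the stake reaches its upper limit. This holds on every data set and for every way of comparing two records. The discounted likelihood ratio therefore becomes an e-value after division by the minimax regret factor of a single coin, and this factor cannot be improved. Nothing is paid for the two unknown distributions. When the best stake is interior, the expected log-wealth is within an additive constant of the information bound. We obtain a sequential audit with sharp constants for small levels and for small disparities, and we show that it can be faster than every round-by-round betting strategy by an arbitrarily large factor.
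\end{abstract}

{\small\tableofcontents}

\section{Introduction}

An auditor who watches a deployed model wants to detect unequal treatment from as few records as possible. Chugg, Cortes-Gomez, Wilder and Ramdas~\cite{chugg} cast this task as a game. In round $t$ the auditor receives a record $X_t$ from one group and a record $Y_t$ from the other. Her wealth is multiplied by $1+\lambda_t(\model(X_t)-\model(Y_t))$, where $\model$ is the model and $\lambda_t$ is her stake. Large wealth is evidence that the groups have different mean predictions.

The records $X_t$ and $Y_t$ belong to unrelated people. They are compared only because they hold the same place in two queues, and a different pairing would give a different wealth. This suggests a question.
\begin{quote}
\emph{How much evidence is lost by fixing a pairing, and how much of it is recovered by averaging the wealth over all pairings?}
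\end{quote}
Jensen's inequality says that averaging cannot lower the expected log-wealth. We show that it recovers everything, provided that the best stake is below its upper limit. The averaged wealth then matches, up to a constant factor, the best evidence that any method could collect. The difference of predictions plays no special role in this. We may compare records by rank, within strata, or with sampling weights. For such comparisons the null hypothesis is generally not convex, and it may involve infinitely many nuisance parameters.

\textbf{Contributions.}
\begin{enumerate}
\item We prove a deterministic inequality between the averaged wealth and the two-sample nonparametric likelihood ratio (Proposition~\ref{prop:pathwise}). It gives the exact worst-case null expectation of the discounted ratio. With $n$ records in the smaller group, this is the Shtarkov sum of $n$ coin tosses, about $\sqrt{\pi n/2}$ (Proposition~\ref{prop:regret}). For monotone comparisons a fixed-sample test needs no correction at all (Proposition~\ref{prop:monotone}).
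\item We give a formula for the growth lost to a fixed pairing. At an interior optimal stake, the expected logarithm of the averaged wealth is within $O(1)$ of the best possible for any e-value (Proposition~\ref{prop:growth}).
\item We build a sequential audit whose expected stopping time has the optimal constant as the level tends to zero, under either of two conditions given below. As the disparity $\Delta$ tends to zero, it replaces the $\log(1/\Delta)$ of~\cite{chugg} by $\log\log(1/\Delta)$ with the sharp constant (Proposition~\ref{prop:sequential}).
\item We show that better payoff functions are no substitute. In an audit with $d$ strata, every test supermartingale that bets one pair at a time is slower by a factor of order $d$ (Proposition~\ref{prop:separation}).
\end{enumerate}

A small audit shows what is at stake. Suppose a classifier approves nine of ten applicants from one group and three of ten from the other. For $70\%$ of the pairings the wealth at a constant stake $\lambda$ is $(1+\lambda)^6$, with maximum $64$. For the rest it is $(1+\lambda)^7(1-\lambda)$, with maximum $12.6$. At a threshold of $20$, the verdict depends on the order of the files. An auditor who divides her capital equally among all pairings ends with $(1+\lambda)^6(1-0.3\lambda^2)$, with maximum $44.8$. Each pairing is a fair game under the null, so their mixture is too. Our work consists in bounding this mixture from below.

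\textbf{Additional Related Work.}
Paired two-sample betting was developed by Shekhar and Ramdas~\cite{shekhar}. Averaging e-values over rearrangements of the data is a known form of Rao--Blackwellization~\cite{manole,deroos}, and Schlag~\cite{schlag} built exact tests from random matchings. To our knowledge, the average over pairings has not been compared with the likelihood ratio.

Our hypotheses concern the mean of a two-sample U-statistic. Hoeffding's bound~\cite{hoeffding}, which is still used for finite-sample inference on the AUC~\cite{xu}, also averages over pairings. It does so in the exponent, and so inherits the rate of a single pairing. Bernstein-type bounds for U-statistics~\cite{arcones,peel} capture the right variance but not the Kullback--Leibler rate. The usual calibration of empirical likelihood~\cite{owen} is asymptotic, as are recent confidence sequences for U-statistics~\cite{cai}.

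For one sample, the likelihood ratio equals the best constant-stake wealth~\cite{honda}. It can be calibrated by portfolio regret~\cite{ordentlich,orabona} and, as Ming et al.~\cite{ming} recently proved, with no regret at a fixed sample size. Gaffke's p-value is smaller still~\cite{triply}. Propositions~\ref{prop:regret} and~\ref{prop:monotone} carry the arguments of~\cite{ordentlich} and~\cite{ming} to two samples, which Proposition~\ref{prop:pathwise} makes possible.

For two samples, first-order optimal tests are known for equality of distributions~\cite{turner,ramdas2s} and for bounded means~\cite{jourdan}. The thresholds in~\cite{jourdan} pay a logarithm of the sample size for each mean, an approach that does not extend to comparisons with infinitely many parameters. Ram and Ramdas~\cite{ram} and Degenne and Serr\'e~\cite{degenne} determine the best growth rate for an arbitrary iid null using blocks of observations. Those results are first order. For the nulls studied here we give an explicit statistic whose total shortfall is bounded.

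Finally, the use of van der Waerden's inequality with matrix scaling comes from the literature on permanents~\cite{lsw,gurvits}. Connections between permanents and entropic optimal transport appear in Harchaoui, Liu and Pal~\cite{harchaoui} and in Arizmendi and Johnston~\cite{arizmendi}. The former obtain a limit law for the normalized permanent, an asymptotic relative of the bound in Proposition~\ref{prop:growth}(b).

\section{Preliminaries}

Records from the two groups take values in standard Borel spaces and have laws $P$ and $Q$. A record $x$ contains the prediction $\model(x)\in[0,1]$ and anything else the auditor observes. Except in Section~\ref{sec:shift}, $X_1,X_2,\dots\sim P$ and $Y_1,Y_2,\dots\sim Q$ are all independent.

\textbf{Fairness.}
We measure disparity by comparing one record from each group.

\begin{definition}
A \emph{comparison} is a measurable real function $h(x,y)\ge-1$. It is \emph{bounded} if $|h|\le1$. Its \emph{disparity} is $\Delta(P,Q)=\iint h\,dP\,dQ$, and its \emph{payoff} at stake $\lambda\in[0,1]$ is $S_\lambda=1+\lambda h$. We say that $h$ has \emph{worst records} if $\inf_x\int h(x,y)\,dQ'(y)=-1$ for every law $Q'$.
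\end{definition}

Here are four bounded examples.
\begin{enumerate}
\item The choice $h=\model(x)-\model(y)$ gives the payoff of~\cite{chugg}. Its disparity is the difference of group means.
\item The choice $h=\operatorname{sign}(\model(x)-\model(y))$ gives the Mann--Whitney effect, which underlies ranking criteria such as the cross-group AUC~\cite{kallus}. It has worst records if predictions range over the open interval $(0,1)$.
\item If $s(x)$ is a stratum, then $h=\ind\{s(x)=s(y)\}(\model(x)-\model(y))$ gives a weighted sum of within-stratum gaps. This sum vanishes under conditional statistical parity.
\item Suppose a person enters the audit with a known probability $w(x)\ge w_0>0$. The disparity of $h=w_0^2(\model(x)-\model(y))/(w(x)w(y))$ is a positive multiple of the difference of \emph{population} means. No estimate of the population density is needed.
\end{enumerate}

\textbf{Problem Formulation.}
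We test $H_0:\Delta(P,Q)\le0$ against $H_1:\Delta(P,Q)>0$. For bounded $h$, a two-sided audit runs $h$ and $-h$ at half the level, and a tolerance $\epsilon$ is handled by $(h-\epsilon)/(1+\epsilon)$. A sequential test with rejection time $\tau$ has \emph{level} $\alpha$ if $\Pr(\tau<\infty)\le\alpha$ under every null. An \emph{e-value} is a nonnegative statistic with mean at most one under every null. Our benchmark is
\[
D(P,Q)=\inf\big\{\KL(P\|P')+\KL(Q\|Q'):\ \Delta(P',Q')\le0\big\}.
\]
By the usual change of measure (see, e.g.,~\cite{agrawal,ram}), every e-value $E$ based on $n$ records per group, and every level-$\alpha$ test, satisfy
\begin{equation}\label{eq:benchmark}
\E\log E\le nD(P,Q),\qquad \E[\tau]\ge\frac{\log(1/\alpha)}{D(P,Q)}.
\end{equation}

\textbf{Permanents and couplings.}
We rely on two results beyond textbook material. The first is van der Waerden's inequality, proved by Egorychev~\cite{egorychev} and Falikman~\cite{falikman}, in the form given by Gurvits~\cite{gurvits}. Every nonnegative $m\times m$ matrix $M$ satisfies
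\begin{equation}\label{eq:vdw}
\frac{\per M}{m!}\ \ge\ \inf_q\frac{\prod_i(Mq)_i}{\prod_j(mq_j)},
\end{equation}
where $q$ ranges over positive probability vectors.

The second is the existence of Schr\"odinger potentials (see, e.g.,~\cite{dimarino}). Call $\xi\ge0$ a \emph{coupling density} if the measure $\xi\,d(P\otimes Q)$ has marginals $P$ and $Q$. If $S$ is measurable and bounded away from $0$ and $\infty$, then there are bounded measurable $f,g$ such that $S(x,y)e^{f(x)+g(y)}$ is a coupling density. For bounded $h$ and $\lambda<1$, we write $f_\lambda,g_\lambda$ for the potentials of $S_\lambda$ and $\xi_\lambda$ for the resulting density.

\section{Methods}

Sections~\ref{sec:pairing}--\ref{sec:growth} treat samples of fixed size. Section~\ref{sec:sequential} builds the sequential audit, Section~\ref{sec:separation} compares it with round-by-round betting, and Section~\ref{sec:shift} discusses distribution shift. Omitted proofs are in Appendix~\ref{app:proofs}.

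\subsection{Betting on every pairing}\label{sec:pairing}

Suppose we hold $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, where $n\le m$. Let $H_{ij}=h(X_i,Y_j)$. A \emph{pairing} is an injection $\pi:[n]\to[m]$, and the \emph{averaged wealth} is
\[
\bK(\lambda)=\frac{(m-n)!}{m!}\sum_\pi\prod_{i=1}^n\big(1+\lambda H_{i\pi(i)}\big).
\]
We will compare it with the nonparametric likelihood ratio $\LR$. In terms of the empirical laws $\widehat P$ and $\widehat Q$,
\[
\log\LR=\inf\big\{n\KL(\widehat P\|P')+m\KL(\widehat Q\|Q'):\ \Delta(P',Q')\le0\big\}.
\]
For positive probability vectors $p\in\mathbb R^n$ and $q\in\mathbb R^m$, let $L(p,q)=\prod_i(np_i)^{-1}\prod_j(mq_j)^{-1}$. This is the likelihood ratio of the uniform weights against the weights $(p,q)$. Define
\begin{equation}\label{eq:capacity}
\cC(\lambda)=\inf_{p,q}L(p,q)\big(1+\lambda\,p^\top Hq\big)^n,\qquad
\Lambda=\inf_{p,q}L(p,q)\big(1+(p^\top Hq)_+\big)^n.
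\end{equation}
We call $\Lambda$ the \emph{discounted likelihood ratio}. It admits weights that violate the null, at a price that grows with the violation.

\begin{proposition}\label{prop:pathwise}
The following hold for every comparison and every data set.
\begin{enumerate}
\item[(a)] $\bK(\lambda)\ge\cC(\lambda)$ for all $\lambda\in[0,1]$.
\item[(b)] $\log\cC$ is concave, $\cC(0)=1$, and $\max_{\lambda\in[0,1]}\cC(\lambda)=\Lambda$.
\item[(c)] $\Lambda\le\LR$. Equality holds if $\cC$ attains its maximum at some $\lambda<1$, and it always holds if $h$ has worst records.
\end{enumerate}
\end{proposition}

The likelihood ratio fits a weight to each of the $n+m$ records, while the bettor chooses one number. Under either condition in (c), her best wealth is nevertheless at least as large.

Part (a) also spares us from computing a permanent. In the logarithms of the weights, finding $\log\cC(\lambda)$ is a smooth convex problem. When $n=m$ it is solved by alternately normalizing the rows and columns of the matrix $(1+\lambda H_{ij})$. An unfinished minimization overstates $\cC(\lambda)$, so an implementation should report the lower bound of Lemma~\ref{lem:variational}(ii) in the appendix.

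\subsection{Choosing the stake in hindsight}\label{sec:hindsight}

The pairs within a pairing are independent, so $\E\,\bK(\lambda)=(1+\lambda\Delta)^n$. Thus $\bK(\lambda)$ and $\cC(\lambda)$ are e-values, and only the choice of $\lambda$ remains to be paid for. With the convention $0^0=1$, let
\[
R_n=\sum_{r=0}^n\binom nr\Big(\frac rn\Big)^r\Big(1-\frac rn\Big)^{n-r}\sim\sqrt{\frac{\pi n}{2}}.
\]
Its logarithm is the minimax regret for predicting $n$ tosses of one coin.

\begin{proposition}\label{prop:regret}
For every comparison, every $n\le m$ and every null $(P,Q)$,
\[
\E[\Lambda]\le R_n.
\]
For each $n\le m$, the supremum of $\E[\Lambda]$ over comparisons and nulls equals $R_n$.
\end{proposition}

The constant does not depend on the record spaces, the complexity of $h$, or the size of the larger sample. In particular, $\LR/R_n$ is an e-value for every comparison with worst records.

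For a test at a fixed sample size, the factor $R_n$ can often be dropped. Call $h$ \emph{monotone} if $h(x,y)=\psi(u(x),v(y))$ for real scores $u,v$, where $\psi$ is nondecreasing in its first argument and nonincreasing in its second. The first two examples above are monotone.

\begin{proposition}\label{prop:monotone}
If $h$ is monotone, then for every null and every $\alpha\in(0,1)$,
\[
\Pr(\Lambda\ge1/\alpha)\le\Pr\Big(\max_{\lambda\in[0,1]}\bK(\lambda)\ge1/\alpha\Big)\le\alpha.
\]
\end{proposition}

This justifies the comparison of $44.8$ with $20$ in the introduction.

\subsection{The price of a fixed pairing}\label{sec:growth}

From now on $h$ is bounded and $m=n$, and we write $\bK_n$ and $\cC_n$. The population analogue of $n^{-1}\log\cC_n(\lambda)$ is
\[
F(\lambda)=\inf_{P',Q'}\Big\{\KL(P\|P')+\KL(Q\|Q')+\log\big(1+\lambda\Delta(P',Q')\big)\Big\},
\]
where $P'$ and $Q'$ have bounded log-densities with respect to $P$ and $Q$. Set $\Gamma=\max_{\lambda\in[0,1]}F(\lambda)$. For comparison, the wealth on a fixed pairing grows at rate $\E\log S_\lambda(X,Y)$.

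\begin{proposition}\label{prop:growth}
Let $h$ be bounded, $\Delta(P,Q)>0$ and $\lambda\in[0,1)$.
\begin{enumerate}
\item[(a)] $F(\lambda)-\E\log S_\lambda(X,Y)=-\E\log\xi_\lambda(X,Y)\ge0$. This is zero only if $S_\lambda$ is almost surely a function of $x$ times a function of $y$.
\item[(b)] There is an increasing function $\kappa:[0,1)\to(0,\infty)$, not depending on $h$, $P$, $Q$ or $n$, such that
\[
\E\log\bK_n(\lambda)\ge\E\log\cC_n(\lambda)\ge nF(\lambda)-\kappa(\lambda).
\]
\item[(c)] $0<\Gamma\le D(P,Q)$. We have $\Gamma=D(P,Q)$ if $F$ attains its maximum at some $\lambda^*<1$, and also if $h$ has worst records.
\end{enumerate}
\end{proposition}

This answers our question. At stake $\lambda$, a fixed pairing loses the divergence of $P\otimes Q$ from the coupling with density $\xi_\lambda$ in every round. For the payoff of~\cite{chugg} and $\lambda>0$, this loss is positive unless one group has constant predictions, because the $2\times2$ minors of $S_\lambda$ are $\lambda^2(\model(x)-\model(x'))(\model(y)-\model(y'))$. When $\lambda^*<1$, averaging recovers the whole loss and leaves nothing further to gain. Indeed, by~\eqref{eq:benchmark},
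\[
nD(P,Q)-\kappa(\lambda^*)\ \le\ \E\log\cC_n(\lambda^*)\ \le\ \sup_{\text{e-values }E}\E\log E\ \le\ nD(P,Q).
\]

\subsection{Sequential audits}\label{sec:sequential}

We do not claim that $(\bK_t)$ is a supermartingale, since each new record changes the available pairings. We instead spread the capital over a sparse set of times, as in the stitching method~\cite{howard}. Let
\[
t_1=1,\qquad t_{j+1}=\Big\lceil t_j\Big(1+\frac1{\log(j+2)}\Big)\Big\rceil,\qquad
w_j=\frac{\log2}{\log(j+1)}-\frac{\log2}{\log(j+2)},
\]
so that $\sum_jw_j=1$. At time $t$ we mix over stakes on the scale $t^{-1/2}$:
\begin{equation}\label{eq:mixture}
E_t=\int_0^1\cC_t(\lambda)\,\frac{\sqrt t}{(1+\lambda\sqrt t)^2}\,d\lambda.
\end{equation}

\begin{algorithm}[h]
\caption{Auditing on every pairing}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} a level $\alpha\in(0,1)$ and a bounded comparison $h$
\State $\cW\gets0$
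\For{$j=1,2,\dots$}
\State Wait until each group has $t_j$ records
\State Compute $E_{t_j}$ by~\eqref{eq:mixture} and set $\cW\gets\cW+w_jE_{t_j}$
\State If $\cW\ge1/\alpha$, \textbf{reject} the null and halt
\EndFor
\end{algorithmic}
\end{algorithm}

Let $h_0(x)=\E h(x,Y)$, $h_1(y)=\E h(X,y)$ and $\sigma^2=\Var h_0(X)+\Var h_1(Y)$. This is the asymptotic variance of the U-statistic. It is at most $\Var h(X,Y)$, the variance faced by a bettor on a fixed pairing.

\begin{proposition}\label{prop:sequential}
Algorithm~\ref{alg:main} has level $\alpha$, and $\E[\tau]<\infty$ under every alternative. Moreover:
\begin{enumerate}
\item[(a)] For each alternative,
\[
\limsup_{\alpha\to0}\frac{\E[\tau]}{\log(1/\alpha)}\le\frac1\Gamma.
\]
Under either condition of Proposition~\ref{prop:growth}(c), the ratio converges to the optimal value $1/D(P,Q)$.
\item[(b)] Fix $\sigma_0>0$. As $\Delta=\Delta(P,Q)\downarrow0$,
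\[
\E[\tau]\le(1+o(1))\,\frac{2\sigma^2}{\Delta^2}\Big(\log\frac1\alpha+\log\log\frac1\Delta\Big),
\]
uniformly over $\alpha\in(0,1)$ and over all bounded $h$ and laws $P,Q$ with $\sigma\ge\sigma_0$.
\end{enumerate}
\end{proposition}

The bound in~\cite{chugg} is of order $\Delta^{-2}\log(1/(\Delta^2\alpha))$. The iterated logarithm in (b) is unavoidable even when $h$ is a single $\pm1$ coin. In that case Farrell~\cite{farrell} showed that every level-$\alpha$ test has $\limsup_{\Delta\downarrow0}\Delta^2\E[\tau]/\log\log(1/\Delta)\ge2(1-\alpha)$.

\subsection{Comparison with round-by-round betting}\label{sec:separation}

The general game of~\cite{chugg} allows any wealth $\cK_t=\prod_{i\le t}S_i(X_i,Y_i)$ in which the payoff function $S_i\ge0$ is chosen from earlier records and has conditional mean at most one under every null. We call this a \emph{round-by-round strategy}. One might hope that a well-learned nonlinear payoff could match the averaged wealth. In general it cannot.

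Let a record consist of a stratum in $[d]$ and a decision in $\{0,1\}$, and let $h$ be the within-stratum comparison of the third example. Under $P$ and $Q$, let the stratum be uniform and independent of the decision. Let the decision have mean $(1+\delta)/2$ under $P$ and $(1-\delta)/2$ under $Q$.

\begin{proposition}\label{prop:separation}
Let $d$ be even and $0<\delta\le1/(4d)$. Under this alternative, every round-by-round strategy that rejects when $\cK_t\ge1/\alpha$ has
\[
\E[\tau]\ge\frac{d-1}{5}\cdot\frac{\log(1/\alpha)}{\delta^2}.
\]
Algorithm~\ref{alg:main} has $\E[\tau]\le(1+o(1))\log(1/\alpha)/\delta^2$ as $\alpha\to0$.
\end{proposition}

The reason is that a payoff which is fair under every null is also fair under mixtures of nulls. A single pair drawn from such a mixture can look almost like a pair drawn from the alternative.

\subsection{Distribution shift}\label{sec:shift}

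For the original payoff of~\cite{chugg}, averaging does not require identically distributed records.

\begin{proposition}\label{prop:shift}
Let $h=\model(x)-\model(y)$. Suppose the records are independent, with $\mu_0(i)=\E\model(X_i)$ and $\mu_1(i)=\E\model(Y_i)$. If $\sum_{i\le t}(\mu_0(i)-\mu_1(i))\le0$ for all $t$, then Algorithm~\ref{alg:main} rejects with probability at most $\alpha$.
\end{proposition}

Independence means that the shift may not react to earlier records. The martingale tests of~\cite{chugg} do allow such feedback.

\section{Examples}

We illustrate the size of the effects with direct calculations.

\textbf{The pathwise inequality.}
Take ten binary decisions per group, with seven and three approvals, and let $h=\model(x)-\model(y)$. Then $\Lambda=\LR=(1.4^7\cdot0.6^3)^2\approx5.18$, attained at $\lambda=0.8$. The number of lost bets in a random pairing is $0,1,2,3$ with probabilities $(35,63,21,1)/120$, which gives $\bK(0.8)\approx5.29$. Proposition~\ref{prop:pathwise}(a) is thus tight to about $2\%$.

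\textbf{Means.}
For approval rates $0.7$ and $0.3$, the best constant stake on a fixed pairing earns $0.152$ nats per round. The averaged wealth earns $D(P,Q)\approx0.165$. For differences of means $\sigma^2=\Var h$, so the gain in growth rate is of higher order as the disparity shrinks.

\textbf{Ranks.}
At $P=Q$ with continuous predictions, the sign comparison has $\sigma^2=2/3$ and $\Var h=1$. Near this null, averaging reduces the leading constant in the sample size by one third.

\textbf{Strata.}
In Section~\ref{sec:separation} at $\delta=0$, we have $\sigma^2=1/(2d^2)$ and $\Var h=1/(2d)$. A fixed pairing wastes every pair whose members lie in different strata, and loses a factor of $d$.

\section{Summary}

Betting on a fixed pairing discards evidence, and the loss can be arbitrarily large. Averaging the same bet over all pairings gives an e-value that dominates the discounted likelihood ratio at its best stake. As a result, a two-sample U-statistic hypothesis can be tested with the same worst-case regret as a hypothesis about one coin, and the resulting sequential audit has sharp leading constants.

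\textbf{Limitations and societal impact.}
If the best stake equals one and $h$ has no worst records, then $\Gamma$ can be smaller than $D(P,Q)$. For a classifier that approves all of one group and none of the other, the difference of predictions gives $\log2$ and $\log4$, respectively. We do not know whether Proposition~\ref{prop:monotone} holds without monotonicity. Our guarantees do not cover adaptive data collection, and they cover distribution shift only for differences of means. The stopping-time bounds are asymptotic, our constant $\kappa$ is crude, and we report no experiments. At conventional levels the weights $w_j$ may cost more than a small gain in growth is worth. Finally, the choice of $h$ determines which disparities an audit can see, and a failure to reject does not certify that a model is fair.

\newpage
\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{Two lemmas}

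We treat the sample and the population together. Fix laws $P,Q$, a number $\beta\ge1$, and a comparison $h$ with $\sup h<\infty$. For bounded measurable $f,g$, let $P_f$ and $Q_g$ be the probability measures proportional to $e^fP$ and $e^gQ$. Define
\begin{align}
\Phi(\lambda,f,g)&=\KL(P\|P_f)+\beta\,\KL(Q\|Q_g)+\log\big(1+\lambda\Delta(P_f,Q_g)\big)\label{eq:phi1}\\
&=\log\E\big[S_\lambda(X,Y)e^{f(X)+g(Y)}\big]+(\beta-1)\log\E e^{g(Y)}-\E f(X)-\beta\,\E g(Y),\label{eq:phi2}
\end{align}
and let $G(\lambda)=\inf_{f,g}\Phi(\lambda,f,g)$. For the population with $\beta=1$ we have $G=F$. For the uniform laws on $[n]$ and $[m]$, with $h(i,j)=H_{ij}$ and $\beta=m/n$, we have $nG=\log\cC$.

\begin{lemma}\label{lem:variational}
\emph{(i)} $G$ is concave, $G(0)=0$, and
\[
\max_{\lambda\in[0,1]}G(\lambda)=\inf_{f,g}\Big\{\KL(P\|P_f)+\beta\,\KL(Q\|Q_g)+\log\big(1+\Delta(P_f,Q_g)_+\big)\Big\}.
\]
\emph{(ii)} If $\beta=1$, $\lambda<1$ and $\xi$ is a bounded coupling density, then $G(\lambda)\ge\E[\xi\log(S_\lambda/\xi)]$.
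\end{lemma}

\begin{proof}
(i) If $h=-1$ almost surely, then $G(\lambda)=\log(1-\lambda)$ and the claim is clear. Otherwise $\Phi$ is finite. By~\eqref{eq:phi1} it is concave and continuous in $\lambda$. Hence $G$ is concave and upper semicontinuous, and attains its maximum. Taking $f=g=0$ shows that $G(0)=0$. By~\eqref{eq:phi2} and H\"older's inequality, $\Phi$ is convex in $(f,g)$, and it is continuous in the supremum norm. Sion's minimax theorem gives $\max_\lambda\inf_{f,g}\Phi=\inf_{f,g}\max_\lambda\Phi$. By~\eqref{eq:phi1}, the inner maximum is the expression in braces.

(ii) Jensen's inequality under the coupling gives
\[
\log\E[S_\lambda e^{f+g}]\ge\E\big[\xi\log(S_\lambda e^{f+g}/\xi)\big]=\E[\xi\log(S_\lambda/\xi)]+\E f+\E g.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:worst}
Suppose $h$ has worst records and $\Delta(P',Q')<\infty$. For every law $P$ and every $\eta>0$, there is a law $P''$ with $\Delta(P'',Q')\le0$ and
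\[
\KL(P\|P'')\le\KL(P\|P')+\log\big(1+\Delta(P',Q')_+\big)+\eta.
\]
\end{lemma}

\begin{proof}
Let $a=e^{-\eta}/(1+\Delta(P',Q')_+)$. Choose $x_0$ with $\int(1+h(x_0,y))\,dQ'(y)\le1-e^{-\eta}$, and let $P''$ be $aP'$ plus a mass $1-a$ at $x_0$. Then $1+\Delta(P'',Q')\le e^{-\eta}+(1-e^{-\eta})=1$. The bound on the divergence follows from $P''\ge aP'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pathwise}}

Part (b) is Lemma~\ref{lem:variational}(i) applied to the sample.

\paragraph{Part (a).}
Let $\lambda<1$, and let $M$ be the positive $n\times m$ matrix with entries $1+\lambda H_{ij}$. The AM--GM inequality gives $(p^\top Mq)^n\ge\prod_inp_i(Mq)_i$, with equality when $p_i\propto1/(Mq)_i$. Therefore
\begin{equation}\label{eq:rowform}
\cC(\lambda)=\inf_q\frac{\prod_{i\le n}(Mq)_i}{\prod_{j\le m}(mq_j)}.
\end{equation}
Append $m-n$ rows of ones to $M$ to obtain a square matrix $\widetilde M$. Each pairing extends to $(m-n)!$ permutations, so $\bK(\lambda)=\per\widetilde M/m!$. Each appended row has $(\widetilde Mq)_i=1$. Thus~\eqref{eq:vdw} and~\eqref{eq:rowform} give $\bK(\lambda)\ge\cC(\lambda)$.

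By (b), $\cC(\lambda)\ge\cC(1)^\lambda$ for $0<\lambda<1$. Since $\bK$ is continuous, letting $\lambda\uparrow1$ gives $\bK(1)\ge\cC(1)$.

\paragraph{Part (c).}
Let $(P',Q')$ be a null for which both divergences in the definition of $\LR$ are finite. Divide the $P'$-mass of each observed value equally among the indices that take that value. Write the resulting vector as $ap$, where $a\in(0,1]$ and $p$ is a probability vector. Define $bq$ from $Q'$ in the same way. Since $1+h\ge0$,
\[
ab\,(1+p^\top Hq)\le1+\Delta(P',Q')\le1.
\]
Using $m\ge n$ and $ab\le1$, we obtain
\[
e^{n\KL(\widehat P\|P')+m\KL(\widehat Q\|Q')}=L(p,q)\,a^{-n}b^{-m}\ge L(p,q)(ab)^{-n}\ge L(p,q)\big(1+(p^\top Hq)_+\big)^n.
\]
Hence $\LR\ge\Lambda$.

For the converse, $L$ diverges at the boundary of the simplices, so the infimum defining $\Lambda$ is attained at some $(p,q)$. Let $P'$ and $Q'$ put these weights on the records. Then $\Delta(P',Q')=p^\top Hq$, and by data processing
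\[
n\KL(\widehat P\|P')+m\KL(\widehat Q\|Q')\le\log L(p,q).
\]
If $h$ has worst records, Lemma~\ref{lem:worst} with $P=\widehat P$ gives $\LR\le\Lambda$. Suppose instead that $\cC(\lambda)=\Lambda$ for some $\lambda<1$. Using $(p,q)$ in the definition of $\cC(\lambda)$ gives $\lambda\,p^\top Hq\ge(p^\top Hq)_+$, so $p^\top Hq\le0$. Then $(P',Q')$ is a null, and $\LR\le L(p,q)=\Lambda$.

\subsection{Proof of Proposition~\ref{prop:regret}}

Let $A_0=1$. For $1\le r\le n$, let $A_r$ be the average of $\prod_{s\le r}(1+H_{i_sj_s})$ over all sequences of distinct rows $i_1,\dots,i_r$ and distinct columns $j_1,\dots,j_r$. Then $A_r\ge0$, and $\E A_r=(1+\Delta)^r\le1$ under the null. Writing $1+\lambda H_{ij}=(1-\lambda)+\lambda(1+H_{ij})$ and expanding,
\begin{equation}\label{eq:bernstein}
\bK(\lambda)=\sum_{r=0}^n\binom nr\lambda^r(1-\lambda)^{n-r}A_r.
\end{equation}
The coefficient of $A_r$ is largest at $\lambda=r/n$. By Proposition~\ref{prop:pathwise},
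\[
\Lambda\le\max_\lambda\bK(\lambda)\le\sum_{r=0}^n\binom nr\Big(\frac rn\Big)^r\Big(1-\frac rn\Big)^{n-r}A_r.
\]
Taking expectations gives the upper bound.

For sharpness, let $X$ be Bernoulli with mean $s\in(0,1/n)$, and let $h(x,y)=x/s-1$. This is a null, and $h$ has worst records, so $\Lambda=\LR$. If the sample contains $r\ge1$ ones, then
\[
\LR=\frac{(r/n)^r(1-r/n)^{n-r}}{s^r(1-s)^{n-r}},
\]
while $\LR=1$ if $r=0$. Therefore $\E[\Lambda]=R_n-1+(1-s)^n$, which tends to $R_n$ as $s\downarrow0$.

\subsection{Proof of Proposition~\ref{prop:monotone}}

We follow the one-sample argument of Ming et al.~\cite{ming}. By~\eqref{eq:bernstein}, it suffices to show that $\Pr(\max_rA_r\ge1/\alpha)\le\alpha$. Let $B_r=\{\max_{s\le r}A_s<1/\alpha\}$. For $r<n$, the difference $A_{r+1}-A_r$ is an average of terms
\[
H_{ij}\prod_{s\le r}(1+H_{i_sj_s}),
\]
in which the product is nonnegative and involves neither $X_i$ nor $Y_j$.

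Condition on all records other than $X_i$ and $Y_j$. As functions of the independent variables $u(X_i)$ and $-v(Y_j)$, the entry $H_{ij}$ is nondecreasing and $\ind_{B_r}$ is nonincreasing. By Harris's correlation inequality, the conditional mean of $H_{ij}\ind_{B_r}$ is at most $\Delta$ times the conditional probability of $B_r$, which is at most zero. Consequently,
\[
\E[A_r\ind_{B_r}]\ge\E[A_{r+1}\ind_{B_r}]\ge\E[A_{r+1}\ind_{B_{r+1}}]+\alpha^{-1}\Pr(B_r\setminus B_{r+1}).
\]
Summing over $r<n$, and using that $A_0=1$ and $B_0$ is certain, gives $1\ge\alpha^{-1}\Pr(B_n^c)$.

\subsection{Proof of Proposition~\ref{prop:growth}}

Throughout, $\beta=1$.

\paragraph{Part (a).}
By~\eqref{eq:phi2}, $\Phi(\lambda,f_\lambda,g_\lambda)=-\E f_\lambda-\E g_\lambda$. Lemma~\ref{lem:variational}(ii) with $\xi=\xi_\lambda$ gives the same value as a lower bound. Thus
\begin{equation}\label{eq:potentials}
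F(\lambda)=-\E f_\lambda-\E g_\lambda=\E\log S_\lambda-\E\log\xi_\lambda.
\end{equation}
Since $\E\xi_\lambda=1$, we have $-\E\log\xi_\lambda\ge0$. Equality forces $\xi_\lambda=1$, that is, $S_\lambda=e^{-f_\lambda}e^{-g_\lambda}$ almost surely.

\paragraph{Part (b).}
Write $\xi=\xi_\lambda$ and $B=\big(\frac{1+\lambda}{1-\lambda}\big)^2$. The potentials cancel in cross-ratios, so
\[
B^{-1}\xi(x,y')\xi(x',y)\le\xi(x,y)\xi(x',y')\le B\,\xi(x,y')\xi(x',y).
\]
Integrating over $(x',y')$ gives $1/B\le\xi\le B$ almost surely.

Let $\xi_{ij}=\xi(X_i,Y_j)$, and let $\avg$ denote the average over $(i,j)\in[n]^2$. Suppose $\zeta$ is a nonnegative matrix whose row and column averages all equal one. Lemma~\ref{lem:variational}(ii), applied to the sample, gives
\begin{equation}\label{eq:primal}
\log\cC_n(\lambda)\ge-\sum_if_\lambda(X_i)-\sum_jg_\lambda(Y_j)-n\avg\Big[\zeta_{ij}\log\frac{\zeta_{ij}}{\xi_{ij}}\Big].
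\end{equation}
By~\eqref{eq:potentials}, the first two terms have total mean $nF(\lambda)$. It remains to choose $\zeta$.

Let $a_i$, $b_j$ and $\bar\xi$ be the row, column and overall averages of $(\xi_{ij})$. Put
\[
e_{ij}=(a_i-1)+(b_j-1)-(\bar\xi-1),\qquad T=\avg[Be_{ij}^2-e_{ij}].
\]
The row and column averages of $\xi_{ij}-e_{ij}$ all equal one. Given $X_i$, the number $a_i$ is an average of $n$ independent variables in $[0,B]$ with mean one, and likewise for $b_j$ given $Y_j$. Hence $\E e_{ij}=0$, and both $\E(a_i-1)^2$ and $\E(b_j-1)^2$ are at most $B/n$. Since
\[
\avg e_{ij}^2=\avg(a_i-1)^2+\avg(b_j-1)^2-(\bar\xi-1)^2,
\]
we get $\E T\le2B^2/n$. Also $T\ge1-\bar\xi\ge-B$.

Let $\mathcal G$ be the event that all $|a_i-1|$ and $|b_j-1|$ are at most $1/(3B)$. By Hoeffding's inequality, $\Pr(\mathcal G^c)\le4ne^{-2n/(9B^4)}$. On $\mathcal G$ we have $|e_{ij}|\le1/B\le\xi_{ij}$, so we may take $\zeta_{ij}=\xi_{ij}-e_{ij}$. Using $\log z\le z-1$,
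\[
\avg\Big[\zeta_{ij}\log\frac{\zeta_{ij}}{\xi_{ij}}\Big]\le\avg\Big[\frac{e_{ij}^2}{\xi_{ij}}-e_{ij}\Big]\le T.
\]
On $\mathcal G^c$ take $\zeta_{ij}=1$, for which the same average is at most $\log B\le T+2B$. The term subtracted last in~\eqref{eq:primal} therefore has mean at most
\[
2B^2+8Bn^2e^{-2n/(9B^4)}\le90B^9=:\kappa(\lambda).
\]
The inequality between $\bK_n$ and $\cC_n$ is Proposition~\ref{prop:pathwise}(a).

\paragraph{Part (c).}
By (a), $F(\lambda)\ge\E\log S_\lambda>0$ for small $\lambda>0$, so $\Gamma>0$. Concavity gives $F(\lambda)\ge\lambda F(1)$, so $\Gamma=\sup_{\lambda<1}F(\lambda)$. Combining (b) with~\eqref{eq:benchmark} and letting $n\to\infty$ gives $\Gamma\le D(P,Q)$. If $h$ has worst records, the reverse inequality follows from Lemmas~\ref{lem:variational}(i) and~\ref{lem:worst}.

Now suppose that $F(\lambda)=\Gamma$ for some $\lambda<1$, which must be positive. Let $\nu_{f,g}$ be the probability measure proportional to $S_\lambda e^{f+g}\,d(P\otimes Q)$, and let $\nu^*=\nu_{f_\lambda,g_\lambda}$. Since $\nu^*$ has marginals $P$ and $Q$, direct calculation gives
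\begin{equation}\label{eq:twoidentities}
\KL(\nu^*\|\nu_{f,g})=\Phi(\lambda,f,g)-F(\lambda),\qquad
\int\frac{d\nu_{f,g}}{S_\lambda}=\frac1{1+\lambda\Delta(P_f,Q_g)}.
\end{equation}
By Lemma~\ref{lem:variational}(i), there are $(f_k,g_k)$ with $\max_s\Phi(s,f_k,g_k)\to\Gamma$. Write $\Delta_k=\Delta(P_{f_k},Q_{g_k})$. Since
\[
\Gamma\le\Phi(\lambda,f_k,g_k)\le\max_s\Phi(s,f_k,g_k),
\]
we have both $\Phi(\lambda,f_k,g_k)\to\Gamma$ and $\log(1+(\Delta_k)_+)-\log(1+\lambda\Delta_k)\to0$.

By the first limit,~\eqref{eq:twoidentities} and Pinsker's inequality, $\nu_{f_k,g_k}\to\nu^*$ in total variation. As $1/S_\lambda$ is bounded, it follows that $\Delta_k\to\Delta^*:=\Delta(P_{f_\lambda},Q_{g_\lambda})$. The second limit then gives $(\Delta^*)_+=\lambda\Delta^*$, so $\Delta^*=0$. Thus $(P_{f_\lambda},Q_{g_\lambda})$ is a null, and by~\eqref{eq:phi1},
\[
\Gamma=\Phi(\lambda,f_\lambda,g_\lambda)=\KL(P\|P_{f_\lambda})+\KL(Q\|Q_{g_\lambda})\ge D(P,Q).
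\]

\subsection{Proof of Proposition~\ref{prop:sequential}}\label{app:sequential}

\paragraph{Level.}
The mixing density in~\eqref{eq:mixture} has total mass below one, so each $E_t$ is an e-value. Hence $\sum_jw_jE_{t_j}$ has null mean at most one. It bounds $\cW$ at all times, and Markov's inequality applies.

\paragraph{A general bound on the stopping time.}
Fix $\lambda_0<1$ and $M>1$. Consider any family of problems, levels and stakes for which $\lambda\le\lambda_0$, $F:=F(\lambda)>0$ and $1/M\le\lambda^2/F\le M$. Taking $f=g=0$ shows that $F\le\log(1+\lambda\Delta)<1$. Let $b=\log(1/\alpha)+\log\log(e/F)$. We claim that, uniformly over the family,
\begin{equation}\label{eq:general}
\E[\tau]\le(1+o(1))\,b/F\qquad\text{as }b\to\infty.
\end{equation}
Fix $\eta\in(0,1/9]$. Implied constants below depend only on $\eta$, $\lambda_0$ and $M$.

Let $c=\log\frac{1+\lambda}{1-\lambda}=O(\lambda)$. By~\eqref{eq:rowform}, changing one $X_i$ changes $\log\cC_t(\lambda)$ by at most $c$. The same holds for each $Y_j$, because~\eqref{eq:capacity} is symmetric in the two samples when their sizes agree. By McDiarmid's inequality and Proposition~\ref{prop:growth}(b), the event
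\[
\mathcal G_t=\big\{\log\cC_t(\lambda)\ge(1-\eta)tF-\kappa(\lambda_0)\big\}
\]
fails with probability at most $e^{-at}$, where $a=\eta^2F^2/c^2$.

Put $s=tF$, and suppose $s$ is large enough that $(1-\eta)s\ge\kappa(\lambda_0)$ and $s\ge M$. Then $z:=\lambda\sqrt t$ lies in $[1,\sqrt{Ms}]$. On $\mathcal G_t$, concavity and $\cC_t(0)=1$ give $\log\cC_t(\lambda')\ge(1-\eta)\log\cC_t(\lambda)$ for all $\lambda'\in[(1-\eta)\lambda,\lambda]$. This interval has mixing mass at least $\eta z/(1+z)^2\ge\eta/(4z)$. Therefore, on $\mathcal G_t$,
\[
\log E_t\ge(1-\eta)^2s-\tfrac12\log s-O(1).
\]
The definitions of the weights and times give
\[
w_j\ge\frac{\log2}{(j+2)\log^2(j+2)},\qquad \log t_j\ge\frac{j-1}{2\log(j+1)}.
\]
Hence $\log(1/w_j)\le(1+\eta)\log\log(et_j)+O(1)$. Also $\log(et)\le\log(e/F)\,(1+\log s)$. So at $t=t_j$, on $\mathcal G_t$,
\[
\log(\alpha w_jE_t)\ge(1-\eta)^2s-(1+\eta)b-O(1+\log s).
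\]
We have $(1-\eta)^2(1+5\eta)\ge1+2\eta$. Once $b$ is large, the right side is therefore nonnegative for every $s\ge(1+5\eta)b$.

Let $j_0$ be the first index with $t_{j_0}\ge(1+5\eta)b/F$. We have shown that $\Pr(\tau>t_j)\le e^{-at_j}$ for all $j\ge j_0$. Since $t_{j+1}\le2t_j$,
\[
\E[\tau]\le t_{j_0}+\sum_{j\ge j_0}(t_{j+1}-t_j)e^{-at_j}\le t_{j_0}+\int_0^\infty e^{-au/2}\,du=t_{j_0}+\frac2a.
\]
Because $t_{j+1}/t_j\to1$, we have $t_{j_0}\le(1+o(1))(1+5\eta)b/F$. Also $2/a=O(\lambda^2/F^2)=O(1/F)$. As $\eta$ was arbitrary, this proves~\eqref{eq:general}.

\paragraph{Small levels.}
Fix an alternative and any $\lambda<1$ with $F(\lambda)>0$. By~\eqref{eq:general}, the limit superior in (a) is at most $1/F(\lambda)$. Optimizing over $\lambda$ gives $1/\Gamma$. When $\Gamma=D(P,Q)$, the matching lower bound is~\eqref{eq:benchmark}. Since $\tau$ is nonincreasing in $\alpha$, we also get $\E[\tau]<\infty$ at every level.

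\paragraph{Small disparities.}
Let $u(x,y)=h_0(x)+h_1(y)-\Delta$ and $r=h-u$. Then $|u|\le3$, $\E u=\Delta$ and $\E u^2=\sigma^2+\Delta^2$. Moreover $|r|\le4$, and $r$ has conditional mean zero given either argument. For $\lambda\le1/16$, the function $\xi=1+\lambda r$ is thus a coupling density, and $S_\lambda=\xi+\lambda u$. Lemma~\ref{lem:variational}(ii) and Taylor's theorem give
\[
F(\lambda)\ge\E\Big[\xi\log\Big(1+\frac{\lambda u}{\xi}\Big)\Big]=\lambda\Delta-\frac{\lambda^2}2(\sigma^2+\Delta^2)(1+O(\lambda)),
\]
with an absolute implied constant. Take $\lambda=\Delta/\sigma^2$. Together with $F(\lambda)\le\lambda\Delta$, this gives
\[
(1-o(1))\frac{\Delta^2}{2\sigma^2}\le F(\lambda)\le\frac{\Delta^2}{\sigma^2}.
\]
Since $\sigma_0\le\sigma\le1$, the ratio $\lambda^2/F$ is bounded away from $0$ and $\infty$, and $\log\log(e/F)\sim\log\log(1/\Delta)\to\infty$. Now (b) follows from~\eqref{eq:general}.

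\subsection{Proof of Proposition~\ref{prop:separation}}

Write $x=(s,u)$ and $y=(s',v)$, so that $h=\ind\{s=s'\}(u-v)$. Let $\mu=(1+\delta)/2$, and note that $\delta\le1/8$.

\paragraph{The averaged wealth.}
Let $U$ be uniform on $[d]\times\{0,1\}$, and let $\lambda=2\delta d\le1/2$. Then
\[
\int S_\lambda(x,y)\,dU(y)=1+\delta(2u-1)=\frac{dP}{dU}(x),\qquad
\int S_\lambda(x,y)\,dU(x)=1-\delta(2v-1)=\frac{dQ}{dU}(y).
\]
Hence $\xi=S_\lambda\big/\big(\frac{dP}{dU}\frac{dQ}{dU}\big)$ is a coupling density. By Lemma~\ref{lem:variational}(ii) and Pinsker's inequality,
\[
\Gamma\ge\KL(P\|U)+\KL(Q\|U)\ge\delta^2.
\]
Proposition~\ref{prop:sequential}(a) gives the claim for Algorithm~\ref{alg:main}.

\paragraph{Round-by-round strategies.}
Let $\varepsilon\in\{-1,1\}^d$ have sum zero. Under $P_\varepsilon$, let the stratum be uniform and let the decision in stratum $s$ have mean $\mu-2\delta\varepsilon_s$. Under $Q_\varepsilon$, let stratum $s$ have probability $(1+\varepsilon_s/2)/d$, and let the decision have mean $1-\mu$ in every stratum. Both laws have full support, and
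\[
\Delta(P_\varepsilon,Q_\varepsilon)=\frac1{d^2}\sum_s\Big(1+\frac{\varepsilon_s}2\Big)(\delta-2\delta\varepsilon_s)=0.
\]
Every history has positive probability under these nulls. So after every history, the payoff $S_t$ has mean at most one under each $P_\varepsilon\otimes Q_\varepsilon$, and hence under their uniform mixture $\nu$. In particular, the payoffs are uniformly bounded above.

Let $z(u)=(u-\mu)/(\mu(1-\mu))$. The density of $P_\varepsilon\otimes Q_\varepsilon$ with respect to $P\otimes Q$ is $(1-2\delta\varepsilon_sz(u))(1+\varepsilon_{s'}/2)$. Averaging over $\varepsilon$, the density of $\nu$ is $1-V$, where
\[
V=\delta\,z(u)\,\rho_{ss'},\qquad \rho_{ss}=1,\qquad \rho_{ss'}=-\frac1{d-1}\ \text{ for }s\ne s'.
\]
Under $P\otimes Q$ we have $\E V=0$ and $|V|\le2/7$. Since $-\log(1-V)\le V+V^2$ in this range,
\[
\KL(P\otimes Q\,\|\,\nu)\le\E V^2=\frac{4\delta^2}{(1-\delta^2)(d-1)}\le\frac{5\delta^2}{d-1}=:\gamma.
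\]
By change of measure, the conditional mean of $\log S_t$ under the alternative is at most $\gamma$. We may assume that $\E[\tau]<\infty$. As $\log S_t$ is bounded above, Fubini's theorem gives
\[
\log(1/\alpha)\le\E\log\cK_\tau=\sum_{t\ge1}\E\big[\ind\{\tau\ge t\}\log S_t\big]\le\gamma\,\E[\tau].
\]

\subsection{Proof of Proposition~\ref{prop:shift}}

Fix $t$, $\lambda$ and a pairing $\pi$ of the first $t$ records. By independence, the wealth on $\pi$ has mean $\prod_{i\le t}\big(1+\lambda(\mu_0(i)-\mu_1(\pi(i)))\big)$. The factors are nonnegative and their average is at most one, so the product is at most one by AM--GM. Hence $\E\,\cC_t(\lambda)\le\E\,\bK_t(\lambda)\le1$, and the level argument of Appendix~\ref{app:sequential} applies unchanged.

\end{document}
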